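# The precision horizon of local expansions of Gaussian random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bjorkmo and Marsh showed how to generate the Taylor coefficients of a Gaussian random field with squared exponential covariance, and how to evaluate their likelihood, to any order $N$. We determine how far this approach can be taken, in fixed dimension $d$, when each coefficient is stored with $b$ significant bits. As $b\to\infty$ with $N/b$ fixed, or with $N=\infty$, there is a sharp horizon. Inside it, a linear rule recovers the field with exponentially small error. Outside it, the field can be replaced, up to an exponentially small error, by an independent one, and with high probability no stored bit changes. To leading order the horizon lies at $\sqrt N$ correlation lengths if $N\le 2b/\log_23$, and it never exceeds $\sqrt{2b\ln2}$ correlation lengths. We also find the minimax rates for estimating the amplitude and the correlation length over a compact parameter range, provided that $b$ exceeds a constant multiple of $\ln N$. The effective sample size is $(N\min\{N,b\})^{d/2}$.

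## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be a centred Gaussian random field (GRF) with covariance
$$
\mathbb E\,f(x)f(y)=h^2\exp\!\big(-|x-y|^2/2\ell^2\big).\tag{1.1}
$$
Its realisations are entire functions, so the coefficients $f_\alpha=\partial^\alpha f(0)$ determine it everywhere. Bjorkmo and Marsh [1] proved that the coefficients of each order are independent once the lower orders are fixed. They applied this to two problems: *i)* representing a realisation around the origin, and *ii)* inferring $h$ and $\ell$. They also noted two limitations: the representation is unwieldy over many correlation lengths, and high-order coefficients are hard to obtain from noisy data.

In this paper, we ask how much of these limitations a better algorithm could remove. The data are the $f_\alpha$ with $|\alpha|\le N$, each rounded to $b$ significant bits. We allow arbitrary computations with these data.

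For problem *i)*, put $L=b\ln2$. Theorem 1 shows that, asymptotically for fixed $d$ and $N/L$, the field can be recovered up to the radius
$$
R=\rho(N/L)\sqrt L\;\ell\tag{1.2}
$$
and no further. The function $\rho$ comes from a one-dimensional equilibrium problem and does not depend on $d$. It equals $\sqrt\nu$ precisely when its argument $\nu$ is at most $2/\ln3$, and it saturates at $\sqrt2$. The bound holds even when all of the infinitely many coefficients are stored. For double precision, $b=53$, the leading-order ceiling is $8.6\,\ell$.

For problem *ii)*, Theorem 2 shows that when $b$ exceeds a constant multiple of $\ln N$, the optimal errors in $h$ and $\ell$ have orders
$$
M^{-1/2}\quad\text{and}\quad N^{-1}M^{-1/2},\qquad M=(N\min\{N,b\})^{d/2}.\tag{1.3}
$$
Thus orders far beyond $b$ hardly move the horizon, but they keep improving the hyperparameters, at a reduced rate.

For exact derivative data, the posterior of (1.1) is known in closed form [2], and the likelihood was studied in [3]. Reference [2] also treats noise, for non-stationary kernels whose Taylor coefficients are independent. Optimal extrapolation of deterministic analytic functions from perturbed samples is developed in [4, 5], and our use of weighted potential theory is close in spirit to [5]. The effect of noisy Taylor coefficients on Padé and conformal methods is analysed in [6].

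The closest statistical result is that of Qaqish, Banerjee and Li [7]. They find the minimax rates for $h$ and $\ell$ from $n$ noisy point values by recovering Taylor coefficients. Their rates are (1.3) with $b=\infty$ and $N\asymp\ln n/\ln\ln n$, so the new content of Theorem 2 is the regime $b\ll N$. Scott [8] studies numerically how working precision affects likelihood maximisation. We know of no earlier determination of (1.2), or of the dependence of (1.3) on $b$.

We establish the horizon in §2, beginning with an example. In §3 we compare it with the reach of the Taylor polynomial and then treat model selection. Section 4 concludes.

## 2 The horizon of a rounded Taylor expansion

Let $\mathrm{fl}(u)$ be a nearest number to $u$ of the form $m2^k$, with $m,k\in\mathbb Z$ and $|m|<2^b$. Then $|\mathrm{fl}(u)-u|\le2^{-b}|u|$. We call
$$
J(f)=\big(\mathrm{fl}(f_\alpha)\big)_{|\alpha|\le N}
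$$
the *record* of $f$. For finite $N$ it has $D\le(N+1)^d$ entries.

We use only two properties of rounding: the relative error bound, and Lemma 2 below. Both survive multiplication of each $f_\alpha$ by a fixed non-zero constant. Hence one may equally store $f_\alpha/\alpha!$, and in this section we may set $h=\ell=1$. Positive constants $c,C$ may change from line to line, but do not depend on $b$ or $N$.

Put $s_\alpha^2=2^{|\alpha|}\alpha!$. Since $\operatorname{Var}f_\alpha=\prod_i(2\alpha_i-1)!!=s_\alpha^2\prod_i4^{-\alpha_i}\binom{2\alpha_i}{\alpha_i}$, we have
$$
(2|\alpha|+1)^{-d}s_\alpha^2\le\operatorname{Var}f_\alpha\le s_\alpha^2.\tag{2.1}
$$
The normalised Hermite polynomials $\psi_\alpha=H_\alpha/s_\alpha$ are orthonormal for $\pi^{-d/2}e^{-|t|^2}dt$. They obey the Cramér–Indritz inequality [9],
$$
|\psi_\alpha(t)|\le e^{|t|^2/2}\qquad(t\in\mathbb R^d).\tag{2.2}
$$

We represent the field through white noise $W$ as $f(x)=c_d\int e^{-|x-t|^2}dW(t)$, with $c_d=(2/\pi)^{d/4}$. For a finite real array $a=(a_\alpha)$, write $p_a=\sum a_\alpha\psi_\alpha$. The Hermite generating function and orthonormality give
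$$
\sum_\alpha a_\alpha\frac{f_\alpha}{s_\alpha}=c_d\int p_a(t)\,e^{-|t|^2}dW(t),\qquad |a|^2=\pi^{-d/2}\int p_a(t)^2e^{-|t|^2}dt.\tag{2.3}
$$
The variance of a linear statistic is therefore governed by the weight $e^{-2|t|^2}$, and its sensitivity to rounding by the weight $e^{-2L-|t|^2}$. The horizon comes from the competition between these weights.

### 2.1 Motivational example

Take $d=1$. The independent standard normal variables $\xi_n$ drawn in [1] are those of the familiar expansion
$$
f(x)=e^{-x^2/2}\sum_n\xi_n\frac{x^n}{\sqrt{n!}},\qquad \xi_n=\sqrt{n!}\sum_{j\le n/2}\frac{f_{n-2j}}{2^jj!\,(n-2j)!}.\tag{2.4}
$$
For instance, $\xi_4=(f_4+6f_2+3f_0)/\sqrt{24}$. Given exact coefficients through order $N$, the conditional variance of $f(x)$ is $e^{-x^2}\sum_{n>N}x^{2n}/n!$. It passes from near zero to near one at $x^2\approx N$.

Now give each $f_m$ an independent error of standard deviation $e^{-L}s_m$. The error in $\xi_n$ has variance
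$$
e^{-2L}\sum_j\frac{n!\,2^{n-2j}}{4^j\,j!^2\,(n-2j)!}=\frac{e^{-2L}}{2\pi}\int_0^{2\pi}(2+\cos\theta)^nd\theta=e^{-2L}3^{n+o(n)}.
$$
The order-by-order procedure thus breaks down at $n\approx2L/\ln3$. This is not a lower bound for other procedures. The higher coefficients are strongly correlated with the lower ones and could be used to correct them. We now determine how much can be gained in this way.

### 2.2 The general result and its proof

Define
$$
\Phi(t)=\min\{t^2,\;1+t^2/2\}.
$$
For $0<\nu<\infty$, let $\mu$ minimise
$$
\iint\ln\frac1{|s-t|}\,d\mu(s)\,d\mu(t)+2\int\Phi\,d\mu
$$
among positive measures of mass $\nu$ on $\mathbb R$. Write $S$ for its support, and set
$$
\rho(\nu)=\max\big(S\cap[0,\sqrt2]\big),\qquad\rho(\infty)=\sqrt2.
$$

**Theorem 1.** *Fix $d\ge1$, $\nu\in(0,\infty]$ and $0<\delta<\rho=\rho(\nu)$. Let $L=b\ln2$ and $N=\lfloor\nu L\rfloor$, with $N=\infty$ if $\nu=\infty$. There is $c>0$ such that the following hold for all large $b$.*

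*(a) There is an estimator $\hat f$, linear in $J(f)$, such that with probability at least $1-e^{-cL}$,*
$$
\sup_{|x|\le(\rho-\delta)\sqrt L}|\hat f(x)-f(x)|\le e^{-cL}.
$$
*This remains true if rounding is replaced by arbitrary relative errors of size at most $2^{-b}$.*

*(b) There are three copies $f,f^{(1)},f^{(2)}$ of the field on one probability space, with $f^{(1)}$ and $f^{(2)}$ independent, such that with probability at least $1-e^{-cL}$,*
$$
J(f)=J(f^{(1)})\qquad\text{and}\qquad\sup_{|x|\ge(\rho+\delta)\sqrt L}|f(x)-f^{(2)}(x)|\le e^{-cL}.
$$
*At each such $x$, every estimator of $f(x)$ from $J(f)$ has mean squared error at least $1-e^{-cL}$.*

*(c) We have $\rho(\nu)=\sqrt\nu$ for $\nu\le\nu_*:=2/\ln3$, and $\rho(\nu)<\min\{\sqrt\nu,\sqrt2\}$ for $\nu_*<\nu<\infty$. Moreover, $\rho(\nu)\to\sqrt2$ as $\nu\to\infty$.*

#### The equilibrium problem

Let $\nu<\infty$. We use the following standard facts about a continuous external field on $\mathbb R$ of quadratic growth [10, Chapter I]. The minimiser exists, is unique, and has compact support. For a suitable constant $v_0$, the function
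$$
V(z)=v_0+\int\ln|z-t|\,d\mu(t)
$$
is continuous on $\mathbb C$ and satisfies
$$
V\le\Phi\ \text{ on }\mathbb R,\qquad V=\Phi\ \text{ on }S.\tag{2.5}
$$
These conditions characterise $\mu$. In our case $\mu$ is even by uniqueness, and it has no atoms because $V$ is continuous.

For a polynomial $q$ of degree at most $\nu L$, the maximum principle applied to $L^{-1}\ln|q|-V$ off $S$ gives
$$
|q|\le e^{L\Phi}\text{ on }\mathbb R\quad\Longrightarrow\quad|q|\le e^{LV}\text{ on }\mathbb C.\tag{2.6}
$$
From its definition, $V$ is strictly concave on each interval of $\mathbb R\setminus S$. Also, for $t\in\mathbb R$ and $y>0$,
$$
V(t)<V(t\pm iy)=\frac1\pi\int\frac{y\,V(t+u)}{u^2+y^2}\,du.\tag{2.7}
$$

**Lemma 1.** *We have $0<\rho<\sqrt2$. The support is $[-\rho,\rho]$, possibly together with two bands $\pm[A,B]$, where $\sqrt2<A<B$. For every $\delta>0$ there is $c_0>0$ such that*
$$
V(t)\le(1-c_0)t^2\qquad\text{for }|t|\ge\rho+\delta.\tag{2.8}
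$$

*Proof.* The field $\Phi$ is convex on each of $[-\sqrt2,\sqrt2]$ and $\pm[\sqrt2,\infty)$. Suppose a gap of $S$ had both endpoints in one of these intervals. Then $V-\Phi$ would be strictly concave on the gap and zero at its ends, contradicting (2.5). So $S$ meets each of the three intervals in a connected set.

The central set is non-empty. Otherwise $0$ would lie in a gap $(-A,A)$, and $V(0)>V(A)>0=\Phi(0)$. Since $\mu$ has no atoms, $S$ has no isolated points, and so $\rho>0$.

Suppose that $t=\sqrt2$ lies in $S$. For $0<u\le1/4$, (2.5) gives
$$
V(t+u)+V(t-u)-2V(t)\le-\sqrt2u+\tfrac32u^2\le-u.
$$
The integral in (2.7) then gives $(V(t+iy)-V(t))/y\to-\infty$ as $y\downarrow0$. This contradicts the inequality in (2.7).

Finally, $V(t)<t^2$ for every $t>\rho$. For $t>\sqrt2$ this follows from (2.5). For $t\le\sqrt2$, equality at both $\rho$ and $t$ would contradict (2.5) by strict concavity. Since $V$ grows logarithmically, (2.8) follows. ∎

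#### The transition and the saturation

We now prove part (c). For the field $t^2$, the equilibrium measure of mass $\nu$ has the semicircle density $(2/\pi)\sqrt{\nu-t^2}$. Its potential $V_0$ is even and equals $t^2$ on $[-\sqrt\nu,\sqrt\nu]$, and
$$
V_0(t)=t^2-2\int_{\sqrt\nu}^t\sqrt{s^2-\nu}\,ds\qquad(t\ge\sqrt\nu).
$$
The maximum of $V_0(t)-t^2/2$ occurs at $t^2=4\nu/3$ and equals $(\nu/2)\ln3$. Hence $V_0$ satisfies (2.5) exactly when $\nu\le\nu_*$, and then $\rho=\sqrt\nu$.

Let $\nu>\nu_*$. The difference $V_0-V$ is superharmonic off $[-\sqrt\nu,\sqrt\nu]$, bounded at infinity, and non-negative on that interval. It is not identically zero, so it is positive off the interval. Since $V(\rho)=\rho^2\ge V_0(\rho)$, we have $\rho\le\sqrt\nu$.

Suppose that $\rho=\sqrt\nu$. Comparison with the Green function of the complement of $[-\rho,\rho]$, inside one of its level ellipses, gives $V_0(t)-V(t)\ge c\sqrt{t-\rho}$ as $t\downarrow\rho$. But $V_0(t)\le t^2$, and $V$ is concave on $[\rho,\sqrt2]$ with $V(\rho)=\rho^2$. Thus $V_0(t)-V(t)\le C(t-\rho)$, a contradiction. So $\rho<\sqrt\nu$.

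For the limit, write $B=\max S$. By (2.5) and concavity on the gaps, $V(t)\ge t^2/2$ on $[-B,B]$. Since $V$ increases beyond $B$, it is non-negative on $\mathbb R$. Also,
$$
9B^2\ge V(3B)\ge V(B)+\nu\ln2,
$$
so $B\ge c\sqrt\nu$. For large $\nu$ and $\rho<t<\sqrt2$, (2.7) therefore gives $V(t+i)\ge c\sqrt\nu$. Consequently,
$$
-V''(t)=\int\frac{d\mu(s)}{(t-s)^2}\ge\int\ln\!\Big(1+\frac1{(t-s)^2}\Big)d\mu(s)=2\big(V(t+i)-V(t)\big)\ge c\sqrt\nu.
$$
As $0\le V\le2$ on $[\rho,\sqrt2]$, this forces $\sqrt2-\rho\le C\nu^{-1/4}$. ∎

#### Inside the horizon

We next prove part (a). By part (c), it suffices to treat finite $\nu$. Write $x=r\sqrt L\,v$, where $|v|=1$ and $0\le r\le\rho-\delta$. In view of (2.3), we want a polynomial that imitates
$$
e_r(z)=\exp\big(L(2rz-r^2)\big).
$$
We interpolate $e_r$ on the central band, and interpolate zero on the outer bands. The latter keeps the sensitivity to rounding small.

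For $1\le j\le N$, let $t_j\in S$ be the smallest point with $\mu((-\infty,t_j])\ge j/L$. Put $Q(z)=e^{Lv_0}\prod_j(z-t_j)$. The measures $L^{-1}\sum\delta_{t_j}$ converge weakly to $\mu$, and hence
$$
L^{-1}\ln|Q|\to V\ \text{ locally uniformly off }S,\qquad L^{-1}\ln|Q|\le V+o(1)\ \text{ uniformly on }\mathbb R.\tag{2.9}
$$
On compact sets, the second statement follows from upper semicontinuity of the logarithm and continuity of $V$. Near infinity, it follows from $N\le\nu L$.

For $z=s+iy$ with $|s|\le\rho$,
$$
L^{-1}\ln|e_r(z)|-V(z)=-(s-r)^2-\big(V(s+iy)-V(s)\big).
$$
By (2.7), this is negative on the boundary of the rectangle $|s|\le\rho$, $|y|\le1$. Let $\Gamma_j$ be the boundary of the rectangle $|s|\le\rho+j\theta$, $|y|\le1$. By compactness, we can choose $\theta>0$ with $\rho+3\theta<\sqrt2$ such that $|e_r|\le e^{L(V-c)}$ on $\Gamma_1$ and $\Gamma_3$, uniformly in $r$.

Hermite's interpolation formula,
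$$
q(z)=\frac1{2\pi i}\oint\frac{Q(\zeta)-Q(z)}{\zeta-z}\,\frac{e_r(\zeta)}{Q(\zeta)}\,d\zeta,
$$
defines a real polynomial of degree less than $N$. It is the same for both contours, since no zero of $Q$ lies between them. For real $t$ off the contour,
$$
q(t)=e_r(t)\,\mathbf 1_{\{t\text{ inside}\}}-\frac{Q(t)}{2\pi i}\oint\frac{e_r(\zeta)\,d\zeta}{Q(\zeta)(\zeta-t)}.
$$
Put $\rho'=\rho+2\theta$. Use $\Gamma_3$ when $|t|\le\rho'$ and $\Gamma_1$ otherwise, so that $|\zeta-t|\ge\theta$. By (2.9),
$$
\big|q(t)-e_r(t)\mathbf 1_{\{|t|\le\rho'\}}\big|\le e^{L(V(t)-c)}\qquad(t\in\mathbb R).\tag{2.10}
$$

Let $p(u)=q(u/\sqrt L)$. The integral $\int e^{2L(V-\Phi)}dt$ is bounded for $L\ge1$. Using $\Phi(t)\le t^2$ and $r\le\rho'-\delta$ in (2.10), we obtain
$$
\big\|p(u)e^{-u^2}-e^{-(u-|x|)^2}\big\|_{L^2(\mathbb R)}\le e^{-cL}.\tag{2.11}
$$
Using instead $\Phi(t)\le1+t^2/2$, together with $e_r(t)\le e^{Lt^2}$ and $\rho'<\sqrt2$, we obtain
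$$
e^{-L}\big\|p(u)e^{-u^2/2}\big\|_{L^2(\mathbb R)}\le e^{-cL}.\tag{2.12}
$$

Now choose $a$ so that $p_a(t)=p(v\cdot t)$ on $\mathbb R^d$, and estimate $f(x)$ by $\sum a_\alpha\,\mathrm{fl}(f_\alpha)/s_\alpha$. The directions orthogonal to $v$ contribute only constant factors to the norms arising from (2.3). By (2.11), the unrounded sum has root mean square error at most $e^{-cL}$. Relative errors of size $e^{-L}$ change the sum by at most
$$
e^{-L}|a|\Big(\sum f_\alpha^2/s_\alpha^2\Big)^{1/2}.
$$
By (2.1) and (2.12), this has root mean square at most $\sqrt D\,e^{-cL}$. The total root mean square error is thus at most $e^{-c_1L}$ for some $c_1>0$, uniformly in $x$.

To obtain the supremum, apply this rule on a net of mesh $e^{-c_1L/(2d)}$, and let $\hat f(x)$ be the value at the nearest net point. Chebyshev's inequality and a union bound control all net points. By stationarity, the expected supremum of $|\nabla f|$ on the ball is at most $CL^{d/2}$, which controls the remaining points. ∎

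#### Outside the horizon

For part (b), we first show that sufficiently small Gaussian noise leaves the record unchanged.

**Lemma 2.** *If $X\sim\mathcal N(0,\sigma^2)$ and $Z\sim\mathcal N(0,1)$ are independent and $\tau>0$, then*
$$
\mathbb P\big(\mathrm{fl}(X+\tau Z)\ne\mathrm{fl}(X)\big)\le Cb\,(2^b\tau/\sigma)^{1/2},
$$
*with $C$ an absolute constant.*

*Proof.* We may assume that $\omega=2^b\tau/\sigma\le1$. Put $u=\sqrt{\tau/\sigma}$. Outside an event of probability at most $4u$, we have $u\sigma<|X|<\sigma/u$ and $\tau|Z|\le u\sigma/2$.

The rounded value can then change only if $X$ is within $\tau|Z|$ of a discontinuity of $\mathrm{fl}$ whose modulus lies in $[u\sigma/2,2\sigma/u]$. There are at most $2^b(b+4+\log_2(1/\omega))$ such points. Each contributes probability at most $\tau/\sigma$. The total is at most $Cb\sqrt\omega$. ∎

Introduce the auxiliary data
$$
Y_\alpha=f_\alpha+\eta\,\lambda^{|\alpha|/4}s_\alpha Z_\alpha\quad(|\alpha|\le N),\qquad\eta=e^{-(1+\kappa)L},
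$$
where the $Z_\alpha$ are standard normal, independent of each other and of $f$. The constant $\kappa>0$ will be small. We take $\lambda=1$ if $\nu<\infty$, and a fixed $\lambda\in(1/2,1)$ if $\nu=\infty$. In both cases, summing Lemma 2 over $\alpha$ and using (2.1) gives
$$
\mathbb P\big(J(f)\ne\mathrm{fl}(Y)\big)\le e^{-cL}.\tag{2.13}
$$

Let $m(x)=\mathbb E[f(x)\mid Y]$. We claim that
$$
\operatorname{Var}\partial^\beta m(x)\le e^{-c|x|^2}\qquad\text{for }|x|\ge(\rho+\delta/2)\sqrt L,\ |\beta|\le d.\tag{2.14}
$$
The standard deviation in question is the supremum of $\operatorname{Cov}(\partial^\beta f(x),X)$ over finite sums $X=\sum a_\alpha Y_\alpha/s_\alpha$ satisfying
$$
\operatorname{Var}X=c_d^2\int p_a^2\,e^{-2|t|^2}dt+\eta^2\sum\lambda^{|\alpha|/2}a_\alpha^2\le1.\tag{2.15}
$$

Put $g_\lambda(t)=e^{-\lambda|t|^2}$, and define $\lambda'$ by $1/\lambda+1/\lambda'=2$. Then $e^{-|x|^2/2}$ is a constant multiple of $g_{\lambda'}*g_\lambda$. Differentiating, we find
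$$
\operatorname{Cov}(f(x),X)=C_\lambda\,(g_{\lambda'}*w)(x),\qquad w(t)=e^{-\lambda|t|^2}\sum a_\alpha\lambda^{|\alpha|/2}\psi_\alpha(\sqrt\lambda\,t).
$$
For $\lambda=1$, the function $w$ is $p_ag_1$. For $\lambda<1$, it is the convolution of $p_ag_1$ with a fixed Gaussian. Thus (2.15) gives $\|w\|_2\le C$. We now show that
$$
|w(t)|\le e^{-c|t|^2}\qquad\text{for }|t|\ge(\rho+\delta/4)\sqrt L.\tag{2.16}
$$

Suppose first that $\nu<\infty$. By (2.15), the Hermite coefficient vectors of $p_a(t)$ and $p_a(t/\sqrt2)$ have norms at most $\eta^{-1}$ and $1$, respectively. Cauchy–Schwarz and (2.2) give
$$
|p_a(t)|\le\sqrt D\,\min\{e^{|t|^2},\eta^{-1}e^{|t|^2/2}\}\le e^{2\kappa L+L\Phi(|t|/\sqrt L)}.
$$
Applying (2.6) on each line through the origin replaces $\Phi$ by $V$. By (2.8), with $\delta/4$ in place of $\delta$, we get $|w(t)|\le e^{2\kappa L-c_0|t|^2}$ in the stated region. Taking $\kappa=c_0\rho^2/4$ proves (2.16).

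If $\nu=\infty$, then (2.2), Cauchy–Schwarz and (2.15) give
$$
|w(t)|\le\eta^{-1}\Big(\sum_\alpha\lambda^{|\alpha|/2}\Big)^{1/2}e^{-\lambda|t|^2/2}.
$$
Choosing $\lambda$ and $\kappa$ with $\lambda(\sqrt2+\delta/4)^2>2(1+\kappa)$ again proves (2.16).

Split the integral $(\partial^\beta g_{\lambda'})*w$ at $|t|=\vartheta|x|$, where $\vartheta=(\rho+\delta/4)/(\rho+\delta/2)<1$. On the inner part, use $\|w\|_2\le C$ and the Gaussian decay of $\partial^\beta g_{\lambda'}(x-t)$. On the outer part, use (2.16). This proves (2.14).

On a unit cube, $\sup|m|\le C\sum_{|\beta|\le d}\int|\partial^\beta m|$. Summing over cubes gives
$$
\mathbb E\sup_{|x|\ge(\rho+\delta)\sqrt L}|m(x)|\le e^{-cL}.\tag{2.17}
$$

We finish with the usual construction of constrained realisations [11]. Take independent copies $(f^{(j)},Y^{(j)},m^{(j)})$, $j=1,2$, and set
$$
f=m^{(1)}+\big(f^{(2)}-m^{(2)}\big).
$$
A Gaussian residual is independent of the data, so $(f,Y^{(1)})$ has the same law as $(f^{(1)},Y^{(1)})$. By (2.13), both $J(f)$ and $J(f^{(1)})$ equal $\mathrm{fl}(Y^{(1)})$ with probability at least $1-2e^{-cL}$. The difference $f-f^{(2)}=m^{(1)}-m^{(2)}$ is controlled by (2.17) and Markov's inequality.

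For the last assertion, let $T(J(f))=\mathbb E[f(x)\mid J(f)]$ be the optimal estimator. Its fourth moment is at most $3$. The coupling and Hölder's inequality give
$$
\mathbb E\,T^2=\mathbb E\big[T(J(f))f(x)\big]\le\mathbb E\big[T(J(f^{(1)}))f^{(2)}(x)\big]+e^{-cL}=e^{-cL}.
$$
Its mean squared error is $1-\mathbb E\,T^2$. This completes the proof of Theorem 1. ∎

### 2.3 Summary

A longer record contains a shorter one, so parts (a) and (b) imply that $\rho$ is non-decreasing. To leading order, there are two regimes.

* If $N\le2b/\log_23\approx1.26\,b$, then $R=\sqrt N\,\ell$, as for exact data.
* For larger $N$, the horizon is strictly smaller than $\sqrt N\,\ell$, and it tends to $\sqrt{2b\ln2}\,\ell$.

All the orders beyond the transition, taken together, enlarge the horizon by the factor $\sqrt{\ln3}\approx1.048$.

## 3 Applications

### 3.1 Random potential energy landscapes

The landscapes of [1] are evaluated through the Taylor polynomial $T_Nf$. We compare its reach with the optimum, at distance $R$ along a coordinate axis and with $h=\ell=1$. Here $f_n$ denotes the $n$th derivative along that axis.

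Let $k$ be standard normal. The spectral representation and Taylor's formula give
$$
\mathbb E|f-T_Nf|^2=\mathbb E_k\bigg|\frac{(kR)^{N+1}}{N!}\int_0^1(1-s)^Ne^{ikRs}ds\bigg|^2=\Big(\frac{2eR^2}N\Big)^Ne^{o(N)}
$$
as $N\to\infty$ with $R^2/N$ fixed. For the upper bound, bound the integral by $1$. For the lower bound, restrict to $k\in[\sqrt{2N},\sqrt{2N}+1]$, where the integral is asymptotic to $(N-ikR)^{-1}$.

The Taylor polynomial therefore needs order $2eR^2$. The example in Figure 1 of [1] has $R^2=32$ at its corners and uses order $175$, while $2e\cdot32\approx174$.

Relative errors of size $2^{-b}$ can change $T_Nf$ by $2^{-b}\sum_{n\le N}|f_n|R^n/n!$. By (2.1), for $N\ge2R^2$ this has expectation $2^{-b}e^{R^2+o(R^2)}$, with the largest terms near $n=2R^2$. Together with Theorem 1, this gives the following leading-order requirements for reaching radius $R$.

| Reconstruction | Order $N$ | Bits $b$ |
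|---|---|---|
| Taylor polynomial, worst-case relative errors | $2eR^2$ | $R^2/\ln2\approx1.44R^2$ |
| Optimal, at the least possible order | $R^2$ | $\tfrac12R^2\log_23\approx0.79R^2$ |
| Optimal, at unrestricted order | $\gg R^2$ | $R^2/(2\ln2)\approx0.72R^2$ |

Relative to the first row, the order can be reduced by a factor $2e$ and the precision by a factor $2$. Neither factor can be improved, and by part (c) the two cannot be attained together.

The obstruction belongs to the Taylor coefficients as a way of storing the field. If one generates the field and stores the variables $\xi_n$ of (2.4) instead, their rounding errors are independent and centred. They then contribute a root mean square error of at most $2^{-b}$ at every point. This option is unavailable when the Taylor coefficients are the given data.

### 3.2 Model selection at finite precision

We now let $h$ and $\ell$ be unknown. The value $b=\infty$ denotes exact data.

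**Theorem 2.** *Fix $d\ge1$ and a compact rectangle $\Theta\subset(0,\infty)^2$ with non-empty interior. There is a constant $K$ such that, for all large $N$ and all $K\ln N\le b\le\infty$,*
$$
\inf_{\hat h}\sup_{(h,\ell)\in\Theta}\mathbb E(\hat h-h)^2\asymp\frac1M,\qquad\inf_{\hat\ell}\sup_{(h,\ell)\in\Theta}\mathbb E(\hat\ell-\ell)^2\asymp\frac1{N^2M},
$$
*where $M=(N\min\{N,b\})^{d/2}$. The infima run over all functions of $J(f)$, and the constants depend only on $d$ and $\Theta$.*

#### The lower bound

Rescale so that $(1,1)$ is an interior point of $\Theta$. Let $\Sigma_{h,\ell}$ be the covariance matrix of $(f_\alpha/s_\alpha)_{|\alpha|\le N}$, and put $\Sigma=\Sigma_{1,1}$. With $\gamma_\ell=\mathcal N(0,\ell^{-2}I)$,
$$
a^{\mathsf T}\Sigma_{h,\ell}\,a=h^2\int|P_a|^2d\gamma_\ell,\qquad P_a(k)=\sum a_\alpha(ik)^\alpha/s_\alpha.
$$
Differentiation in $\ln\ell$ inserts the factor $d-\ell^2|k|^2$. The Hermite recurrence gives $\|\ell k_jP_a\|\le2\sqrt{N+1}\,\|P_a\|$ in $L^2(\gamma_\ell)$. Hence the logarithmic derivative of the quadratic form has modulus at most $4d(N+1)$.

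For a small constant $s$, change either $\ln h$ by $s/\sqrt M$ or $\ln\ell$ by $s/(N\sqrt M)$. In both cases the new covariance $\Sigma'$ satisfies
$$
-\tau\Sigma\preceq\Sigma'-\Sigma\preceq\tau\Sigma,\qquad\tau=Cs/\sqrt M.\tag{3.1}
$$

Suppose first that $b<N$. Put $Y_\alpha=f_\alpha+\eta s_\alpha Z_\alpha$, now with $\eta=e^{-2L}$. If $K$ is large, then $D\le e^L$, and Lemma 2 gives $\mathrm{fl}(Y)=J(f)$ with probability $1-o(1)$ under both parameter values. The main step is the bound
$$
\operatorname{tr}\big[\Sigma(\Sigma+\eta^2I)^{-1}\big]\le CM.\tag{3.2}
$$

In one variable, with $n=j+2m$, the coefficient of $t^j$ in $\psi_n$ has modulus
$$
\frac{2^{j/2}\sqrt{n!}}{2^m\,m!\,j!}\le\frac{(2n)^{j/2}}{j!}.
$$
So for $|\alpha|\le N$, the coefficient of $t^\beta$ in $\psi_\alpha$ has modulus at most $(2N)^{|\beta|/2}/\beta!$.

Let $n_0=\lceil2e\sqrt{12dNL}\,\rceil$, which is at least $18L$. Consider the arrays $a$ for which $p_a$ has no terms of degree at most $n_0$. They form a subspace of codimension at most $(n_0+1)^d\le CM$. On this subspace, for $|t|^2\le6L$,
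$$
|p_a(t)|\le\sqrt D\,|a|\sum_{j>n_0}\frac{(12dNL)^{j/2}}{j!}\le\sqrt D\,|a|\,2^{-n_0}.
$$
Splitting the variance given by (2.3) at $|t|^2=6L$, we find
$$
a^{\mathsf T}\Sigma a\le\big(D\,4^{-n_0}+2^{d/2}e^{-6L}\big)|a|^2\le e^{-5L}|a|^2.
$$
Thus all but $CM$ eigenvalues of $\Sigma$ are at most $\eta^2e^{-L}$. These small eigenvalues contribute at most $De^{-L}\le1$ to the trace, which proves (3.2).

If $b\ge N$, take $\eta=0$. The record is then a function of $Y$, and (3.2) holds because $D\le CM$.

In either case, put
$$
\Delta=(\Sigma+\eta^2I)^{-1/2}(\Sigma'-\Sigma)(\Sigma+\eta^2I)^{-1/2}.
$$
By (3.1), $\Delta=U^{1/2}GU^{1/2}$, where $U=\Sigma(\Sigma+\eta^2I)^{-1}\preceq I$ and $\|G\|\le\tau$. Hence $\operatorname{tr}\Delta^2\le\tau^2\operatorname{tr}U\le Cs^2$. For small $s$, the relative entropy between the two laws of $Y$ is
$$
\tfrac12\big(\operatorname{tr}\Delta-\ln\det(I+\Delta)\big)\le\tfrac12\operatorname{tr}\Delta^2\le Cs^2.
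$$
By Pinsker's inequality, we can fix $s$ so that the two laws of $J(f)$ are within total variation distance $1/2$ for large $N$.

We conclude by Le Cam's two-point argument. Under at least one of the two parameter values, any estimator errs by at least half their separation with probability at least $1/4$. This gives both lower bounds.

#### An estimator that attains the bound

We evaluate the rounded Taylor polynomial at complex points. At $z=x+iy$, the precision lost to cancellation is governed by $x$ alone, so $y$ can be as large as a multiple of $\sqrt N$. We then use the weak dependence of $\ln|f|$ at separated points, which is familiar from the theory of Gaussian entire functions [12].

Analytic continuation of (1.1) shows that $\chi(z)=f(z)/(he^{|y|^2/\ell^2})$ satisfies
$$
\big|\mathbb E\chi(z)\overline{\chi(z')}\big|=e^{-|z-z'|^2/2\ell^2},\qquad\big|\mathbb E\chi(z)\chi(z')\big|=e^{-|z-\overline{z'}|^2/2\ell^2}.\tag{3.3}
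$$
By definition,
$$
\ln|f(z)|=\ln h+|y|^2/\ell^2+\ln|\chi(z)|,\tag{3.4}
$$
which is a linear regression for $\ln h$ and $\ell^{-2}$.

Let $L'=\min\{L,N\}$, and let $\epsilon>0$ be a small constant depending on $\Theta$. For $j=1,3$, define
$$
\Lambda_j=\big\{x+iy:\ x,y\in\mathbb Z^d,\ |x|\le\epsilon\sqrt{L'},\ j\epsilon\sqrt N\le|y|\le(j+1)\epsilon\sqrt N\big\}.
$$
Each set has of order $M$ points.

At these points, the covariance matrix of $(\operatorname{Re}\chi,\operatorname{Im}\chi)$ has eigenvalues $\frac12+O(e^{-cN})$. Hence $\chi$ has a bounded density, $\ln|\chi|$ has bounded variance, and
$$
\mathbb E\ln|\chi|=-\gamma_{\rm E}/2+O(e^{-cN}),
$$
where $\gamma_{\rm E}$ is Euler's constant.

For two jointly Gaussian vectors, the correlation between square-integrable functions of each is at most the largest correlation between linear functions of each [13]. So the covariance of $\ln|\chi(z)|$ and $\ln|\chi(z')|$ is bounded by a constant times the sum of the two expressions in (3.3). These are summable over the lattice. The average of $\ln|\chi|$ over $\Lambda_j$ therefore has variance $O(1/M)$.

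It remains to replace $f$ by $F(z)=\sum_{|\alpha|\le N}\mathrm{fl}(f_\alpha)z^\alpha/\alpha!$. By (2.1) and Cauchy–Schwarz,
$$
\mathbb E\sum_{|\alpha|=n}\frac{|f_\alpha z^\alpha|}{\alpha!}\le h\,(n+1)^{d/2}\bigg(\frac{(2|z|^2/\ell^2)^n}{n!}\bigg)^{1/2}.
$$
The last factor is always at most $e^{|z|^2/\ell^2}$. For $n>N$ and small $\epsilon$ it is at most $2^{-n}$, since $|z|^2\le17\epsilon^2N$. Consequently, if $K$ is large,
$$
\frac{\mathbb E|F(z)-f(z)|}{he^{|y|^2/\ell^2}}\le CN^{d+1}\big(2^{-b}e^{|x|^2/\ell^2}+2^{-N}\big)\le CN^{d+1}e^{-L'/2}\le N^{-4d-4}.
$$

There are $O(N^d)$ sample points. Outside an event of probability $O(N^{-d-2})$, all of them have $|\chi|\ge N^{-d-1}$ and normalised error at most $N^{-2d-2}$. Then $\ln|F|=\ln|f|+O(N^{-d-1})$ at every sample point.

Let $A_j$ be the average of $\ln|F|+\gamma_{\rm E}/2$ over $\Lambda_j$, and let $u_j$ be the average of $|y|^2$. By (3.4),
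$$
A_j=\ln h+u_j\ell^{-2}+\text{error},
$$
where the error, restricted to the good event, has mean square $O(1/M)$.

Both $u_j$ are $O(N)$, and $u_3-u_1\ge5\epsilon^2N$. Solving the two equations therefore estimates $\ln h$ and $\ell^{-2}$ with mean squared errors $O(1/M)$ and $O(1/(N^2M))$ on that event. Finally, project these estimates onto the ranges allowed by $\Theta$ and convert them to $h$ and $\ell$. The exceptional event contributes $O(N^{-d-2})$, which is $O(1/(N^2M))$ because $M\le N^d$. This proves Theorem 2. ∎

## 4 Conclusions

We have determined what the rounded Taylor coefficients of a squared exponential GRF reveal about the field and its hyperparameters. The field is recoverable up to a sharp horizon, which grows at most as the square root of the number of bits per coefficient, however many orders are kept. The hyperparameters remain estimable with increasing accuracy, but for $K\ln N\le b<N$ the effective sample size falls from $N^d$ to $(Nb)^{d/2}$.

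These results have several limitations. They are asymptotic at fixed dimension, so they do not constrain the many-field, low-order models of [1], such as $d=100$ and $N=5$. Only the stored coefficients are rounded, and the estimators may use higher precision internally. The upper bound in Theorem 2 needs $b\ge K\ln N$, and we have not determined the rates at fixed $b$. Finally, the reduction to two weights on the real line uses the Gaussian form of the covariance. The horizon for other analytic covariance functions remains open.
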